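# Making Amends: Renegotiation-Proof Retaliation between Two Mining Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Mining pools can deter *block withholding* (BWH) and *fork after withholding* (FAW) attacks by threatening to retaliate. However, if retaliation hurts both pools, they would rather call it off, and an attacker can foresee this. In this paper, we ask when a no-attack state survives such second thoughts, that is, when it is weakly renegotiation-proof. We answer the question exactly for two patient open pools that use pure strategies, observe each other's actions, and each hold at most half of the computational power, with some power outside both.

Let $c$ be the probability that an intentional fork succeeds. A weakly renegotiation-proof no-attack equilibrium exists for all such pool sizes if and only if $c\le 7/8$ or $c=1$. For $c=1$, strategies in which a punished pool simply stops attacking work exactly when the smaller pool exceeds a threshold of order $\alpha^3$, where $\alpha$ is the size of the larger pool. Below this threshold, the larger pool must make amends by moving most of its power *into* its victim. Finally, if a pool may mine honestly in its rival, one stage of compensated retaliation works for all such sizes and every $c$, and the victim strictly profits from it.

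## 1 Introduction

An open mining pool pays anyone who submits partial proofs-of-work. A rival pool can therefore send in miners who collect these payments while withholding the blocks they find. The withheld blocks are discarded in the BWH attack [1, 2] and used to start forks in the FAW attack [3].

Kwon, Kim, Yi, and Kim [4] studied both attacks in a repeated game between two pools. They proposed Adaptive Retaliation Strategies (ARS), in which the victim strikes back while the offender refrains from attacking, and showed that ARS is subgame perfect for patient pools. They also argued that a credible retaliation should not be costly for the retaliator.

Subgame perfection does not guarantee this. It can force a victim to retaliate at a loss, since a victim that skips a prescribed retaliation can itself be punished. Both managers would then gain by agreeing to forget the incident. *Our objective is to determine when attacks can be deterred by threats that the two pools would not agree to cancel.*

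**System model:** We use the two-pool repeated FAW-BWH game of [4], with pure strategies and perfect monitoring. The pool sizes satisfy $0<\beta\le\alpha\le1/2$ and $\alpha+\beta<1$. We allow any network capability $c\in[0,1]$, whereas [4] fixes $c=1$. Our solution concept is the *weakly renegotiation-proof* (WRP) equilibrium of Farrell and Maskin [5].

**A cube law:** We first consider strategies that, like ARS, never tell both pools to infiltrate at once. Theorem 1 determines exactly when they can form a WRP no-attack equilibrium. For $c=1$, the condition is $\beta>\beta_0(\alpha)$, where $\alpha^3/4<\beta_0(\alpha)<5\alpha^3/6$. For example, a 1% pool cannot deter a 30% pool in this way, however patient the pools are.

**All equilibria:** Theorem 2 removes the restriction on strategies and gives a closed-form criterion in $(\alpha,\beta,c)$. The answer is not monotone in $c$. Patient pools of all admissible sizes have a WRP no-attack equilibrium if $c\le7/8$ or $c=1$. For every $c$ strictly between these values, some sizes have none. Thus the strongest attacker is not the hardest case.

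**A compensated strategy:** The obstacle disappears if a pool may also mine honestly in its rival. In our Compensated Retaliation Strategy (CRS), the victim withholds blocks for one stage, while the offender lends it an equal amount of honest power. For all admissible sizes and every $c$, CRS is WRP for sufficiently patient pools (Theorem 3). The victim is free to forgive, but strictly prefers to retaliate.

## 2 Background

**Block withholding:** A BWH attacker moves part of its power into the victim and discards the blocks found there. It still receives a share of the victim's revenue. Its remaining power also earns more, because the effective power of the network has fallen.

**Fork after withholding:** A FAW attacker keeps such a block and releases it when an external miner, who belongs to neither pool, publishes a block. The network capability $c$ is the probability that the external block loses the resulting fork. FAW with $c=0$ is equivalent to BWH.

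**ARS:** In ARS, a pool has good standing if it followed the strategy in the previous stage. It attacks only if its own standing is good and its opponent's is bad. Hence ARS never tells both pools to infiltrate in the same stage. This is the only feature of its punishments that we use.

## 3 Model and Formulation

### 3.1 System Model

**Computational power:** Pool$_1$ and Pool$_2$ have powers $\alpha_1=\alpha$ and $\alpha_2=\beta$. We write
$$e=1-\alpha-\beta,\qquad k=(1-c)e,$$
so $e$ is the power of the external miners. The sizes are *admissible* if $0<\alpha,\beta\le1/2$ and $e>0$, which we assume throughout. We assume $\alpha\ge\beta$ only where stated.

**Actions:** In each stage, Pool$_i$ chooses FAW or BWH with an infiltration power $x\in[0,\alpha_i]$. We write these actions as $\mathsf F_x$ and $\mathsf B_x$. The *extended game*, used in Section 5, also allows $\mathsf H_x$: the pool mines honestly in its rival with power $x$ and is paid like any other member. Any action with power zero is no-attack, written $0$.

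**Rounds:** Miners find blocks at rates proportional to their powers, and a round ends when a block is published. If it is a pool's block, that pool wins the round. If it is external and a FAW block is being held, the pool in which the held block was found wins with probability $c$. If FAW blocks are held in both pools, each pool wins with probability $c/2$. Otherwise the external miner wins. Let $R_i$ be the probability that Pool$_i$ wins, and let $S=R_1+R_2$.

**Payoffs:** The payoff $U_i(a_1,a_2)$ is Pool$_i$'s reward per unit of power, minus 1. If the two pools infiltrate with powers $x$ and $z$, proportional sharing gives
$$(\alpha+z)(1+U_1)=R_1+x(1+U_2),\qquad(\beta+x)(1+U_2)=R_2+z(1+U_1).$$
Solving these equations, we obtain
$$1+U_1=\frac{\beta R_1+xS}{D},\qquad 1+U_2=\frac{\alpha R_2+zS}{D},\qquad D=\alpha\beta+\alpha x+\beta z.\tag{1}$$
For $c=1$, the game with actions $\mathsf F$ and $\mathsf B$ is the stage game of [4].

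### 3.2 Repeated Game and Renegotiation

The pools observe all past actions, use pure strategies, and maximize $(1-\delta)\sum_{t\ge0}\delta^tU_i(a^t)$, where $0<\delta<1$. Each history, on or off the equilibrium path, determines a pair of *continuation payoffs*.

**Definition 1** ([5]). A subgame perfect equilibrium is *weakly renegotiation-proof* (WRP) if none of its continuation payoff pairs is strictly better than another for both pools.

A *no-attack equilibrium* is one whose path is $(0,0)$ in every stage. An equilibrium is *one-sided* if, at every history, it prescribes $0$ to at least one pool.

Let $V_i(a_{-i})$ be the largest stage payoff that Pool$_i$ can obtain against the action $a_{-i}$. We call $a_{-i}$ *deterrent* if $V_i(a_{-i})<0$. A deterrent action imposes a loss even on an opponent that fights back optimally.

## 4 Analysis of Renegotiation in the FAW-BWH Game

### 4.1 Retaliation in the Stage Game

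When Pool$_1$ infiltrates with power $x$ and Pool$_2$ plays $\mathsf B_b$, we write
$$y=1-b-x,\qquad A=\beta(1-\alpha-b),\qquad C=\beta-(1-\alpha)b.$$
All three are positive, and $C-A=\alpha\beta-eb$. The signs of the payoffs are then governed by quadratics in $x$.

**Lemma 1.** *With $D$ as in (1),*
$$yD\,U_1(\mathsf F_x,\mathsf B_b)=Q_b(x):=-Ab+(\alpha\beta-eb)x-\frac{C+k}{1-b}\,x^2,\tag{2}$$
$$(1-b)yD\,U_2(\mathsf F_x,\mathsf B_b)=W_b(x):=b(D-b)y-\alpha x(\alpha-x)-(\alpha+b)kx.\tag{3}$$
*Replacing $\mathsf F_x$ by $\mathsf B_x$ replaces $k$ by $e$, and so weakly lowers both payoffs. Moreover,*
$$U_1(\mathsf H_x,\mathsf B_b)=-\frac{b\,(A+(1-\alpha)x)}{(1-b)D},\qquad U_2(\mathsf H_x,\mathsf B_b)=\frac{b(D-b)}{(1-b)D},\tag{4}$$
*and, for $f\le\min(\alpha,\beta)$,*
$$(1-2f)D\,U_1(\mathsf F_f,\mathsf F_f)=f\,[\beta(\alpha-\beta-k)-2kf].\tag{5}$$

The proof is in Appendix A.1. By (5), FAW never deters the larger pool when $c=1$, because that pool can copy the attack. For retaliation by BWH, two power levels matter:
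$$\bar b=\frac{\alpha\beta}{1-\beta},\qquad b^*=\frac{\alpha\beta}{1-\alpha+\beta}.$$
Both are at most $\beta$. Setting $x=0$ in (3) shows that $\bar b$ is the most that the victim can afford against a passive offender:
$$U_2(0,\mathsf B_b)\ge0\iff b\le\bar b.\tag{6}$$
The level $b^*$, on the other hand, is always enough to deter.

**Lemma 2.** *Let $0<b\le\beta$. In both the original and the extended game, $\mathsf B_b$ is deterrent if $\alpha\beta\le eb$ or*
$$(\alpha\beta-eb)^2<b\,[(A+C)^2+4Ak].\tag{7}$$
*For $b\le\bar b$, condition (7) is also necessary. The action $\mathsf B_{b^*}$ is deterrent for every $c$.*

The proof is in Appendix A.2.

### 4.2 One-Sided Retaliation

An action profile $a$ is a *penance profile for Pool$_i$* if $a_{-i}$ is deterrent and $U_{-i}(a)\ge0$. The next lemma adapts the criterion of Farrell and Maskin [5, Theorem 1] to our setting. The argument is theirs, and we include it in Appendix A.3 for completeness.

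**Lemma 3.**

*(i) If the two pools have penance profiles $p^1$ and $p^2$, then for all $\delta$ close to 1 there is a WRP no-attack equilibrium that prescribes only $(0,0)$, $p^1$, and $p^2$.*

*(ii) In any WRP no-attack equilibrium, some sequence of prescribed profiles, with fixed attack types, converges to a penance profile for Pool$_1$.*

To state our first result, let
$$\Gamma=\frac{\beta\,(2e+\alpha^2)^2}{1-\beta}$$
and consider the condition
$$\alpha\le2\beta\qquad\text{or}\qquad\alpha^3<\Gamma+4(1-c)e^2.\tag{I}$$

**Theorem 1.** *Consider the repeated FAW-BWH game with admissible sizes $\alpha\ge\beta$.*

*(i) If (I) holds, a one-sided WRP no-attack equilibrium exists for all $\delta$ close to 1.*

*(ii) If (I) fails, none exists for any $\delta$. In fact, every WRP no-attack equilibrium then has a history at which Pool$_2$ executes BWH with positive power and Pool$_1$ infiltrates with power greater than $\alpha-\beta$.*

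The proof is in Appendix A.5. When (I) fails, every retaliation that the small pool can afford against a passive offender is too weak to deter. The offender must therefore help to pay for its own punishment. By joining the victim with most of its power, it becomes the victim's main member and bears most of the cost of the retaliation.

### 4.3 All Equilibria

In the FAW-BWH game, the offender can join the victim only as an attacker. Committing all of its power to FAW wastes nothing when $c=1$, but loses blocks when $c<1$. The victim can tolerate this loss when
$$1-c\le\frac{\beta\,(\alpha^2-\beta e)}{\alpha(\alpha+\beta)}.\tag{II}$$

**Theorem 2.** *Consider the repeated FAW-BWH game with admissible sizes $\alpha\ge\beta$. If (I) or (II) holds, a WRP no-attack equilibrium exists for all $\delta$ close to 1. If both fail, none exists for any $\delta$.*

**Corollary 1.** *In the same game, let "exists" mean "exists for some $\delta<1$".*

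*(i) For $c=1$, a one-sided WRP no-attack equilibrium exists if and only if $\beta>\beta_0(\alpha)$, where $\beta_0(\alpha)$ is the unique root $\beta\in(0,\alpha/2)$ of $\Gamma=\alpha^3$. We have $\alpha^3/4<\beta_0(\alpha)<5\alpha^3/6$, and $\beta_0(\alpha)/\alpha^3\to1/4$ as $\alpha\to0$. In particular, ARS is not WRP if $\beta\le\beta_0(\alpha)$.*

*(ii) A WRP no-attack equilibrium exists for every admissible pair of sizes if and only if $c\le7/8$ or $c=1$.*

Both proofs are in Appendix A.6. The two ranges in (ii) have different explanations. For $c\le7/8$, counterattacks are weak enough that an affordable retaliation always deters. For $c=1$, the offender can always make amends without waste. In between, FAW can be too strong to deter cheaply and too wasteful to serve as compensation.

## 5 CRS (Compensated Retaliation Strategy)

We now turn to the extended game. The action $\mathsf H_x$ needs no protocol change, since anyone may mine honestly in an open pool.

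### 5.1 Strategy Description

For $i=1,2$, let
$$b_i=\frac{\alpha_i\alpha_{-i}}{1-\alpha_i+\alpha_{-i}}.$$
This is $b^*$ with Pool$_i$ as the offender. It is feasible for both pools, since $b_i\le\alpha_i/2$ and $b_i\le\alpha_{-i}$. CRS has three states and starts in the first.

- **Peace:** Neither pool infiltrates.
- **Amends$_i$** ($i=1,2$): The offender Pool$_i$ plays $\mathsf H_{b_i}$, and the victim Pool$_{-i}$ plays $\mathsf B_{b_i}$.

A pool *violates* CRS if it departs from its prescribed action, except that a victim may always forgive by playing $0$. If Pool$_j$ is the only violator in a stage, the next state is Amends$_j$. Otherwise, the next state is Peace.

A punishment thus lasts one stage. Its size depends neither on $c$ nor on the type or power of the attack.

### 5.2 Equilibrium Analysis

**Theorem 3.** *Consider the extended game with any admissible sizes and any $c\in[0,1]$. In state Amends$_i$, the offender's stage payoff is $-L_i$ and the victim's is $P_{-i}$, where*
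$$L_i=\frac{\alpha_{-i}(1-2b_i)}{(1-b_i)(1+2\alpha_{-i})}>0,\qquad P_{-i}=\frac{2\alpha_i\alpha_{-i}^2}{(1-\alpha_i)(1+\alpha_{-i})(1+2\alpha_{-i})}>0.$$
*The number*
$$\delta_0=\max_{i=1,2}\ \max\left\{\frac{V_i(0)}{L_i},\ \ 1+\frac{V_i(\mathsf B_{b_i})}{L_i},\ \ \frac{V_i(\mathsf H_{b_{-i}})-P_i}{L_i}\right\}$$
*is less than 1, and CRS is a WRP no-attack equilibrium for all $\delta\in[\delta_0,1)$.*

The proof is in Appendix A.7. The three terms of $\delta_0$ correspond to attacking in peace, resisting a punishment, and abusing the role of victim.

## 6 Numerical Analysis

In this section, we evaluate the formulas above. No proof relies on these values.

**Table 1.** The threshold $\beta_0(\alpha)$, and the approximate range of $c$ in which the FAW-BWH game with $\beta=0.1\%$ has no WRP no-attack equilibrium.

| $\alpha$ | $\beta_0(\alpha)$ | Range of $c$ |
|---|---|---|
| 10% | 0.03% | empty |
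| 20% | 0.30% | 0.9979 to 0.9990 |
| 25% | 0.65% | 0.9941 to 0.9990 |
| 30% | 1.24% | 0.9873 to 0.9990 |
| 40% | 3.73% | 0.9567 to 0.9990 |
| 50% | 10.28% | 0.8761 to 0.9990 |

Table 1 shows that the obstacle concerns small pools facing large, well-connected ones, and that it grows quickly with concentration. The case study in [4] has a 25% attacker and victims of at least 2%, so it satisfies (I).

**Table 2.** CRS with a 25% offender. The third column is the bound (10) of Appendix A.7.

| Victim's size | $b_1$ | Gain from one attack, at most | Offender's loss $L_1$ | Victim's gain $P_2$ |
|---|---|---|---|---|
| 15% | 4.17% | 4.00% | 11.04% | 1.00% |
| 10% | 2.94% | 3.34% | 8.08% | 0.51% |
| 2% | 0.65% | 1.21% | 1.91% | 0.025% |
| 0.5% | 0.17% | 0.39% | 0.49% | 0.0016% |

The last row of Table 2 lies below the threshold, yet the victim still gains. Honest mining also greatly reduces the power that must be moved. For $(\alpha,\beta,c)=(0.3,\,0.01,\,1)$, Theorem 1 requires the larger pool to move more than 29% of the network's power at some history. CRS asks it to move 0.42%.

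## 7 Discussion

**Solution concept:** WRP rules out an agreement to switch to another continuation of the same equilibrium, such as returning to peace early. We make no claim about stronger notions that compare different equilibria. Our negative results assume pure strategies and no side payments. We have not tried to minimize $\delta_0$, which depends on the parameters.

**Information and infiltration power:** As in [4], pools must be open, must observe each other's actions, and must have enough loyal power for the prescribed infiltration.

**Other attacks:** Attacks that adjust their power within a round [6, 7] lie outside our action set. They may change both the thresholds and the power needed to deter.

## 8 Related Work

Rosenfeld [1] described the BWH attack, and Eyal [2] analyzed it as a game between pools. Alkalay-Houlihan and Shah [8] and Wang and Chen [9] bounded the price of anarchy of the one-stage game. In [9], a fixed fraction of infiltrators betray their pool by mining honestly, whereas in CRS honest infiltration is the manager's choice. Kwon et al. [3] introduced the FAW attack with its parameter $c$ and found that the larger pool can win the FAW game. Other countermeasures change the reward rule [10] or the proof-of-work [11].

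Among repeated-game approaches, Hu et al. [12] applied zero-determinant strategies to BWH, and Moroz et al. [13] studied retaliation against double-spending. The closest work is [4], which supplies our game and raises the concern about costly retaliation, but establishes subgame perfection only.

Renegotiation-proofness for infinitely repeated games was developed by Farrell and Maskin [5] and by Bernheim and Ray [14]. The idea that an offender should reward its punisher is due to this literature, in particular van Damme's analysis of the prisoner's dilemma [15]. Evans and Maskin [16] showed that generic finite two-player games have some efficient WRP equilibrium for patient players, which does not decide whether a given outcome is WRP. To our knowledge, the exact conditions for mining pools and the strategy CRS are new.

## 9 Conclusion

We determined when two patient pools using pure strategies can keep a no-attack state by weakly renegotiation-proof threats. With perfect network capability, a passive offender suffices only above a cubic threshold on the victim's size. With capability strictly between $7/8$ and 1, some pairs of pools have no such equilibrium at all. Allowing the offender to mine honestly for its victim removes both obstacles, with a punishment that lasts a single stage.

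## A Appendix

### A.1 Proof of Lemma 1

Put $q=1-b$. Under $(\mathsf F_x,\mathsf B_b)$, the total power that publishes its blocks is $y$, so $R_1=(\alpha-x)/y$. An external miner ends the round with probability $e/y$. It does so while Pool$_1$ holds a block with probability $(x/q)(e/y)$. Therefore
$$S=1-\frac ey+\frac{cxe}{qy}=1-\frac eq-\frac{kx}{qy}.$$
Since $1-\alpha-e/q=C/q$, equation (1) gives
$$yD\,U_1=\beta(\alpha-x)+\frac{Cxy}{q}-\frac{kx^2}{q}-y\beta(\alpha+b).$$
Substituting $y=q-x$ yields (2).

Under $(\mathsf H_x,\mathsf B_b)$, we have $R_1=(\alpha-x)/q$ and $S=1-e/q$. By (1), $D(1+U_2)=(\alpha+b)S-\alpha R_1$. Hence
$$qD(1+U_1)=\alpha\beta+x(\alpha-b),\qquad qD(1+U_2)=D-b^2,$$
which is (4). Changing $\mathsf H_x$ to $\mathsf F_x$ raises $R_1$ by $x(\alpha-x)/(qy)$ and lowers $S$ by $kx/(qy)$. This gives (3). The action $\mathsf B_x$ corresponds to $c=0$.

Under $(\mathsf F_f,\mathsf F_f)$, put $y=1-2f$. An external miner ends the round while some block is held with probability $e/y-e$, so $S=\alpha+\beta-2kf/y$. The pools win forks equally often, so $R_1-R_2=(\alpha-\beta)/y$. Thus $R_1=\alpha+(\alpha-\beta-k)f/y$, and (1) gives (5). ∎

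### A.2 Proof of Lemma 2

By Lemma 1, $\mathsf H_x$ gives Pool$_1$ a negative payoff, and $\mathsf B_x$ is no better than $\mathsf F_x$. Hence $\mathsf B_b$ is deterrent exactly when $Q_b<0$ on $[0,\alpha]$. This clearly holds if $\alpha\beta\le eb$. In general, $Q_b$ is concave, and $(1-b)$ times its discriminant is
$$(1-b)(C-A)^2-4Ab(C+k)=(C-A)^2-b\,[(A+C)^2+4Ak].$$
So (7) is sufficient.

Now let $b\le\bar b$. Then $\alpha\beta-eb>0$, and
$$C\ge\beta\left(1-\frac{\alpha(1-\alpha)}{1-\beta}\right)\ge\frac\beta2.$$
The maximizer of $Q_b$ is therefore positive and at most $\alpha\beta/(2C)\le\alpha$. So (7) is also necessary.

At $b=b^*$, we have $\alpha\beta-eb=2\beta b$ and
$$A+C=\beta(2-\alpha)-b(1-\alpha+\beta)=2\beta(1-\alpha).$$
Thus (7) follows from $b^*<(1-\alpha)^2$. To see this inequality, note that
$$b^*\le\frac{\beta}{1+2\beta}\le\frac14\le(1-\alpha)^2.$$
Equality throughout would require $\alpha=\beta=1/2$, which is not admissible. ∎

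### A.3 Proof of Lemma 3

**(i)** Let $\ell_i=-U_i(p^i)>0$. Let $M$ be an upper bound on all stage payoffs, and choose an integer $T$ with $T\min_i\ell_i>M$.

The pools start by playing $(0,0)$. After any unilateral deviation by Pool$_i$, they play $p^i$ for $T$ stages and then return to $(0,0)$. Simultaneous deviations are ignored. Let $(i,t)$ be the state in which $t$ stages of $p^i$ remain. Its continuation payoff pair is $(1-\delta^t)U(p^i)$.

In state $(i,t)$, Pool$_i$ obtains at least $-(1-\delta^T)\ell_i$ by conforming. A one-stage deviation gives at most
$$(1-\delta)V_i(p^i_{-i})-\delta(1-\delta^T)\ell_i.$$
This is unprofitable if $V_i(p^i_{-i})\le-(1-\delta^T)\ell_i$, which holds for $\delta$ close to 1.

In every other state, conforming gives Pool$_i$ at least 0. Deviating gives at most $(1-\delta)M-\delta(1-\delta^T)\ell_i$, which is negative for $\delta$ close to 1. By the one-deviation property, the strategies are subgame perfect.

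Order the states as $(1,T),\dots,(1,1)$, no-attack, $(2,1),\dots,(2,T)$. Along this order, Pool$_1$'s continuation payoff is nondecreasing and Pool$_2$'s is nonincreasing. Hence the equilibrium is WRP.

**(ii)** Let $\mathcal K$ be the closure of the set of continuation payoff pairs. It is compact and contains $(0,0)$. No point of $\mathcal K$ strictly dominates another, because strict domination is an open condition.

Let $\mu$ be the least first coordinate in $\mathcal K$. By (2) with $b=0$, we have $V_1(0)>0$. Pool$_1$ does not deviate initially, so $0\ge(1-\delta)V_1(0)+\delta\mu$, and hence $\mu<0$.

Among the points of $\mathcal K$ with first coordinate $\mu$, let $v$ have the largest second coordinate. Every $w\in\mathcal K$ satisfies $w_2\le v_2$: this follows from the choice of $v$ if $w_1=\mu$, and from the absence of strict domination if $w_1>\mu$. In particular, $v_2\ge0$.

Take histories whose continuation payoffs $v^n$ tend to $v$. Passing to a subsequence, the profiles $a^n$ prescribed there have fixed attack types and converge to a profile $a$. We have
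$$v_1^n\ge(1-\delta)V_1(a_2^n)+\delta\mu,\qquad v_2^n\le(1-\delta)U_2(a^n)+\delta v_2.$$
Since $e>0$, the functions $U_2$ and $V_1$ are continuous in the powers. In the limit, $V_1(a_2)\le\mu<0$ and $U_2(a)\ge v_2\ge0$. ∎

### A.4 The Threshold $\beta_0$

Fix $\alpha$ and let $0<\beta<\alpha/2$. Then
$$2e+\alpha^2=1+(1-\alpha)^2-2\beta\ge\frac54-2\beta>\frac34,$$
and so
$$\frac{\partial\log\Gamma}{\partial\beta}=\frac1{\beta(1-\beta)}-\frac4{2e+\alpha^2}>\frac{16}3-\frac{16}3=0.$$
Since $2e+\alpha^2<2(1-\beta)$, we have $\Gamma<4\beta$. For $\beta\le5/48$, we also have
$$\frac\Gamma\beta\ge\frac{(5/4-2\beta)^2}{1-\beta}\ge\frac{625}{516}>\frac65,$$
because the middle expression decreases in $\beta$. As $5\alpha^3/6\le5/48$, the equation $\Gamma=\alpha^3$ has a unique root $\beta_0\in(0,\alpha/2)$, and $\alpha^3/4<\beta_0<5\alpha^3/6$. Finally, $\Gamma/\beta\to4$ uniformly as $\alpha\to0$, so $\beta_0/\alpha^3\to1/4$.

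If (I) fails, then $\beta\le\beta_0$ and $4ek\le\alpha^3$. Therefore
$$\beta<\frac{5\alpha^3}6\le\frac{5\alpha}{24}\le\frac5{48},\qquad e>\frac{19}{48},\qquad k<\frac{3\alpha}{19}.\tag{8}$$

### A.5 Proof of Theorem 1

At $b=\bar b$, we have
$$\alpha\beta-eb=\frac{\alpha^2\beta}{1-\beta},\qquad A=\frac{\beta e}{1-\beta},\qquad A+C=\frac{\beta(2e+\alpha^2)}{1-\beta}.$$
Hence (7) at $\bar b$ is exactly the second inequality of (I).

**(i)** If $\alpha\le2\beta$, then $b^*\le\bar b$. By Lemma 2 and (6), $(0,\mathsf B_{b^*})$ is then a penance profile for Pool$_1$. If the second inequality of (I) holds, $(0,\mathsf B_{\bar b})$ is one.

Since $\beta\le2\alpha$, the first argument with the roles exchanged always gives a penance profile for Pool$_2$ in which Pool$_2$ plays $0$. Lemma 3(i) completes this part.

**(ii)** Suppose that (I) fails, and let $(a_1,a_2)$ be a penance profile for Pool$_1$.

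*Step 1: $a_2$ is a BWH attack.* Against $\mathsf F_f$ with $0\le f\le\beta$, Pool$_1$ can also play $\mathsf F_f$. By (8),
$$\beta(\alpha-\beta-k)-2kf\ge\beta(\alpha-\beta-3k)>0.$$
By (5), $\mathsf F_f$ is not deterrent. Thus $a_2=\mathsf B_b$ with $b>0$.

*Step 2: $b>\bar b$.* Since $\alpha>2\beta$, we have $\bar b<b^*\le1/4$. On $(0,\bar b]$, the left side of (7) decreases in $b$. The right side is nondecreasing, because
$$\frac{d}{db}\,b(A+C)^2=(A+C)\,[\beta(2-\alpha)-3b(1-\alpha+\beta)]\ge(A+C)\,\beta(2-4\alpha)\ge0$$
and $\frac{d}{db}(bA)=\beta(1-\alpha-2b)\ge0$. Inequality (7) fails at $\bar b$, so it fails on all of $(0,\bar b]$. By Lemma 2, $b>\bar b$.

*Step 3: the power $x$ of $a_1$ exceeds $\alpha-\beta$.* Put $\eta=(1-\beta)b-\alpha\beta>0$, so that $D-b=\alpha x-\eta$. For either attack type, $U_2\ge0$ implies $W_b(x)\ge0$ by Lemma 1. We thus have
$$W_b(0)=-b\eta(1-b)<0\le W_b(x).\tag{9}$$
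Hence $x>0$, and (3) gives
$$\alpha x(\alpha-x)\le b(\alpha x-\eta)y<b\alpha x.$$
It follows that $x>\alpha-b\ge\alpha-\beta$.

The inequalities $b>0$ and $x>\alpha-\beta$ are strict. By Lemma 3(ii), they also hold at some history of any WRP no-attack equilibrium. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** By Theorem 1(i), we may assume that (I) fails, so (8) holds. Define
$$\Phi(b)=\frac{b\,(\alpha^2+\alpha\beta-(1-\beta)b)\,(1-\alpha-b)}{\alpha+b}.$$
Then $W_b(\alpha)=(\alpha+b)(\Phi(b)-\alpha k)$. Also, $\Phi(\beta)=\beta e(\alpha^2-\beta e)/(\alpha+\beta)$, so (II) is equivalent to $\Phi(\beta)\ge\alpha k$.

*Necessity.* By Lemma 3(ii) and Appendix A.5, a WRP no-attack equilibrium yields $b\in(0,\beta]$ and $x\le\alpha$ that satisfy (9). The quadratic $W_b$ has leading coefficient $\alpha(1-b)>0$. By convexity, $W_b(\alpha)\ge0$, that is, $\Phi(b)\ge\alpha k$.

It remains to show that $\Phi$ increases on $(0,\beta]$. Its factors are positive there because $\beta<\alpha^2$, and
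$$\frac{b\,\Phi'(b)}{\Phi(b)}=1-\frac{(1-\beta)b}{\alpha^2+\alpha\beta-(1-\beta)b}-\frac b{1-\alpha-b}-\frac b{\alpha+b}\ \ge\ 1-\frac1{\alpha^2/\beta+\alpha-1}-\frac\beta e-\frac\beta{\alpha+\beta}.$$
By (8), $\alpha^2/\beta+\alpha>6/(5\alpha)+\alpha\ge29/10$. The right side therefore exceeds $1-\frac{10}{19}-\frac5{19}-\frac5{29}>0$. So $\Phi(\beta)\ge\alpha k$, which is (II).

*Sufficiency.* If (II) holds, then $U_2(\mathsf F_\alpha,\mathsf B_\beta)\ge0$. We check that $\mathsf B_\beta$ is deterrent. If $\alpha\le e$, Lemma 2 applies directly. Otherwise $0<\alpha-e\le\beta$. At $b=\beta$ we have $A+C=\beta(1-\beta)$, so by (8),
$$(\alpha\beta-e\beta)^2\le\beta^4<\beta^3(1-\beta)^2=b(A+C)^2.$$
This gives (7). Thus $(\mathsf F_\alpha,\mathsf B_\beta)$ is a penance profile for Pool$_1$. Pool$_2$ has one by Appendix A.5, and Lemma 3(i) applies. ∎

**Corollary 1.** Part (i) follows from Theorem 1 and Appendix A.4. For part (ii), we consider three cases.

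*Case $c\le7/8$.* If $\alpha>2\beta$, then $\beta<1/4$, so $2e+\alpha^2\ge5/4-2\beta\ge1-\beta$. Since also $e\ge1/2-\beta$,
$$\Gamma+4(1-c)e^2\ge\beta(1-\beta)+\frac12\left(\frac12-\beta\right)^2=\frac18+\frac{\beta(1-\beta)}2>\alpha^3.$$
Hence (I) always holds.

*Case $c=1$.* If (I) fails, then $\beta e<\alpha^2$ by (8), so (II) holds.

*Case $7/8<c<1$.* Take $\alpha=1/2$ and let $\beta\to0$. Then $\Gamma+4(1-c)e^2\to1-c<\alpha^3$, and the right side of (II) tends to 0. Both conditions fail for small $\beta$. ∎

### A.7 Proof of Theorem 3

**Payoffs.** In Amends$_1$, we have $x=b=b_1$ and $D=\alpha\beta+(\alpha+\beta)b=b(1+2\beta)$. Also,
$$A+(1-\alpha)b=\beta(1-2b),\qquad\frac b{1-b}=\frac{\alpha\beta}{(1-\alpha)(1+\beta)}.$$
Substituting into (4) gives $L_1$ and $P_2$. The state Amends$_2$ is symmetric.

The continuation payoff pairs are $(0,0)$, $(1-\delta)(-L_1,P_2)$, and $(1-\delta)(P_1,-L_2)$. None dominates another, so it suffices to prove subgame perfection.

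**Incentive constraints.** A victim that forgives obtains 0 by (4), which is less than its payoff from conforming. Any other one-stage deviation by Pool$_i$ leads to Amends$_i$. The constraints in Peace, Amends$_i$, and Amends$_{-i}$ are therefore implied by
$$V_i(0)-\delta L_i\le0,\qquad V_i(\mathsf B_{b_i})-\delta L_i\le-L_i,\qquad V_i(\mathsf H_{b_{-i}})-\delta L_i\le P_i.$$
These hold for $\delta\ge\delta_0$, so it remains to show that $\delta_0<1$. Lemma 2 gives $V_i(\mathsf B_{b_i})<0$. By symmetry, we need only prove
$$V_2(0)<L_2\qquad\text{and}\qquad V_2(\mathsf H_{b_1})<L_2+P_2.$$
Put $m=(1+\alpha)(1+2\alpha)$. Since $b_2\le\alpha/(1+2\alpha)$, we have $L_2\ge\alpha/m$.

**A bound on deviations.** Let Pool$_1$ play $\mathsf H_h$ with $h\in\{0,b_1\}$, and put
$$s=\beta+h,\qquad\Delta=\sqrt{\alpha+\beta}+\sqrt{\alpha(1-s)}.$$
Note that $h\le\alpha/2$, so $s\le(1+\alpha)/2\le3/4$.

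Any action of Pool$_2$ with power $f$ gives $R_2\le(s-f)/(1-f)$. Moreover, $S\le\alpha+\beta$, since an external miner wins whenever it finds the first block of the round. By (1),
$$U_2\le\frac{\alpha f(s-f)}{(1-f)(\alpha s+\beta f)}.$$
The Cauchy–Schwarz inequality gives
$$s(1-f)(\alpha s+\beta f)=\big[(s-f)+f(1-s)\big]\big[(\alpha+\beta)f+\alpha(s-f)\big]\ge f(s-f)\Delta^2.$$
Therefore
$$V_2(\mathsf H_h)\le\frac{\alpha s}{\Delta^2}.\tag{10}$$
It follows that $V_2(\mathsf H_h)-L_2\le\alpha E/(m\Delta^2)$, where
$$E=sm-\Delta^2=h+s(4\alpha+2\alpha^2)-2\alpha-2\sqrt{\alpha(\alpha+\beta)(1-s)}.$$

**Case $s\le1/2$.** This case includes $h=0$. We have
$$E\le\frac\alpha2+\alpha^2-\sqrt2\,\alpha<0,$$
so $V_2(\mathsf H_h)<L_2$.

**Case $s>1/2$.** Here $h=b_1$, and $s\le\beta+\beta/(1+2\beta)$ forces $\beta>3/10$. Thus $\alpha+\beta>8\alpha/5$, and
$$2\sqrt{\alpha(\alpha+\beta)(1-s)}\ge\sqrt{\alpha(\alpha+\beta)}>\frac{5\alpha}4.$$
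Using $h\le\alpha/2$, $s\le(1+\alpha)/2$, and $\alpha\le1/2$, we obtain
$$E\le\alpha\left(\alpha^2+3\alpha-\frac34\right)\le2\alpha^2.$$
We also have $\Delta^2>\beta+5\alpha/2$, so by the AM–GM inequality,
$$m\Delta^2>(1+3\alpha)\left(\frac3{10}+\frac{5\alpha}2\right)=\frac3{10}+\frac{17\alpha}5+\frac{15\alpha^2}2\ge\frac{32\alpha}5>6\alpha.$$
Consequently,
$$\frac E{m\Delta^2}<\frac\alpha3\le\frac1{12(1-\alpha)}<\frac{2\beta^2}{(1-\alpha)(1+\beta)(1+2\beta)}=\frac{P_2}\alpha.$$
The last inequality holds because $2\beta^2/((1+\beta)(1+2\beta))$ increases in $\beta$ and equals $9/104>1/12$ at $\beta=3/10$. Hence $V_2(\mathsf H_{b_1})<L_2+P_2$, and so $\delta_0<1$. ∎
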